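# Stochastic linear–quadratic adaptive control: The critical tolerance of a sampled, likelihood-constrained scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive linear–quadratic (LQ) scheme of Levanony and Caines selects the model of least optimal cost among those whose log-likelihood gradient is within a vanishing tolerance. We ask how fast this tolerance may vanish. The optimization is performed once per period of arbitrary fixed length, with deterministic tolerances $\delta_j\downarrow0$. All results hold almost surely for Lebesgue-almost every plant. For scalar plants, the scheme is consistent and optimal if and only if $j\delta_j$ is unbounded. For these plants and $\delta_j\asymp j^{-\alpha}$, $0<\alpha<1$, the upper growth exponent of the regret is exactly $(3+2\alpha)/5$. When the estimates have a stabilizable limit, the sufficiency and the regret upper bound extend to single-input plants of any order, and $\sum\delta_j^2=\infty$ suffices for any number of inputs.

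## I. INTRODUCTION

Kumar and Becker [6] overcame the closed-loop identification problem by favouring models which promise a low cost. The method was developed for LQ systems by Campi and Kumar [2], among others. Its constrained form, in which the cost is minimized over a confidence set, gives square-root regret up to logarithms (Abbasi-Yadkori and Szepesvári [1], Mete, Singh and Kumar [11]). These analyses compare the selected model with the true one, which must therefore be a competitor in the optimization. The main alternative is to inject a diminishing excitation, as in Duncan, Guo and Pasik-Duncan [3] and Simchowitz and Foster [14].

Levanony and Caines [9] proposed a different constraint. For the system

$$dx=(A^*x+B^*u)\,dt+dw,\qquad \theta^*=[A^*,B^*],$$

they minimize the optimal cost $J(\theta)$ subject to $|\nabla L_t(\theta)|\le\delta_t$, where $L_t$ is the log-likelihood. The limits of such estimates lie in

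$$\mathcal I=\{\theta=[A,B]:A-BK(\theta)=A^*-B^*K(\theta)\},$$

where $K(\theta)$ is the optimal gain. On this manifold, studied by Polderman [12, 13], $\theta^*$ is the unique minimizer of $J$. From this, [9, Corollary 5.3] infers consistency for every tolerance decreasing to zero.

The minimization, however, does not range over $\mathcal I$. The feasible set is a shrinking ellipsoid around the least squares estimate, and the probability that it contains $\theta^*$ tends to zero. This leads to the question of the present paper: *for which tolerances does the scheme learn, and how fast?*

We study the version in which the optimization is repeated at times $jh$, for any fixed $h>0$, with deterministic $\delta_j\downarrow0$. The following hold almost surely for almost every plant.

1. For scalar plants, the scheme is consistent and optimal if $\sup_j j\delta_j=\infty$. Otherwise it converges to a suboptimal gain. For $\delta_j\asymp j^{-\alpha}$, $0<\alpha<1$, its regret satisfies
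$$\limsup_{t\to\infty}\frac{\log \mathrm{Reg}(t)}{\log t}=\frac{3+2\alpha}{5}.$$
2. For single-input plants of any order, the sufficiency and the regret upper bound hold whenever the limit of the estimates is stabilizable.
3. Under the same proviso, $\sum\delta_j^2=\infty$ suffices in all dimensions.

The stabilizability proviso is also made in [9, Theorem 3.4]. We prove it for scalar plants, and show how a safeguard which acts finitely often enforces it in general. Necessity is claimed only for scalar plants. We do not treat instantaneous updating, for which the existence of a solution is assumed in [9], or the recursive algorithm of [8].

The intuition is as follows. Along the directions which the current feedback leaves unexplored, $J$ has a strict maximum. Minimization over an ellipsoid which is long in these directions therefore moves the gain away from its past average, by an amount of order $\delta_j$. This alone supplies information of order $\sum\delta_j^2$. But the noise in the estimate is proportional to the same displacement and amplifies it, so much smaller tolerances suffice. The mechanism stops at $\delta_j\approx1/j$. There, the cost reduction $\delta_j^2$ along the long axis no longer dominates the reduction $\delta_j/j$ along the short ones.

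Incomplete learning under certainty equivalence is classical; see Lai and Robbins [7]. Liu [10] recently showed that least squares fluctuations alone identify the plant in minimum variance regulation. Neither work involves a cost bias. Our proofs use Bayesian embedding as in Kumar [5], a smoothed discrete form of Tanaka's formula, and fractional-power Lyapunov functions of the kind used by Khasminskii [4].

The paper is arranged as follows. Section II defines the scheme, and Section III collects the properties of the estimator. Section IV shows that cost minimization over an ellipsoid excites the plant. Section V gives the sufficient conditions and rates, and Section VI proves their sharpness for scalar plants.

## II. PROBLEM STATEMENT

Let $w$ be a standard Brownian motion in $\mathbb R^n$, let $u(t)\in\mathbb R^m$, and write the system as

$$dx(t)=\theta^*\phi(t)\,dt+dw(t),\qquad \phi=\begin{bmatrix}x\\u\end{bmatrix}.\tag{II.1}$$

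Euclidean and Frobenius norms are denoted by $|\cdot|$, and operator norms by $\|\cdot\|$. The set $\mathcal S$ of stabilizable $\theta=[A,B]$ is open and dense. For $\theta\in\mathcal S$, let $V(\theta)\succ0$ solve

$$A^TV+VA-VBB^TV+I=0,\tag{II.2}$$

and put $K(\theta)=B^TV(\theta)$ and $J(\theta)=\operatorname{tr}V(\theta)$. These functions are smooth on $\mathcal S$. We also put

$$M(K)=\begin{bmatrix}I\\-K\end{bmatrix},\qquad\text{so that}\qquad \theta M(K)=A-BK .$$

The sublevel sets of $J$ are closed in $\mathbb R^{n\times(n+m)}$. Indeed, if $\theta_i\to\theta$ with $J(\theta_i)$ bounded, a limit point $V\succeq0$ of $V(\theta_i)$ solves (II.2) at $\theta$. Then $F=A-BB^TV$ satisfies $F^TV+VF\preceq-I$ and is Hurwitz.

Fix $h>0$, call $[jh,(j+1)h)$ *period $j$*, and write $x_j=x(jh)$. The scheme starts from arbitrary fixed $x_0$, $\hat\theta_0$ and $G_0\succ0$. The last two summarize earlier data or a regularization. Set

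$$L_j(\theta)=-\tfrac12\big|(\theta-\hat\theta_0)G_0^{1/2}\big|^2+\int_0^{jh}(\theta\phi)^Tdx-\tfrac12\int_0^{jh}|\theta\phi|^2dt,$$

$$G_j=G_0+\int_0^{jh}\phi\phi^Tdt,\qquad P_j=G_j^{-1},\qquad \pi_j=\operatorname{tr}P_j .$$

Then $\nabla L_j(\theta)=(\hat\theta_j-\theta)G_j$, where $\hat\theta_j$ is the least squares estimate.

Let $\delta_j>0$ be deterministic, nonincreasing and tending to zero. The scheme is

$$\theta_j\in\arg\min\{J(\theta):\theta\in\mathcal S,\ |\nabla L_j(\theta)|\le\delta_j\},\tag{II.3}$$

with $u=-K_jx$ and $K_j=K(\theta_j)$ during period $j$. The constraint describes the ellipsoid

$$\{\hat\theta_j+\delta_jYP_j:|Y|\le1\}.\tag{II.4}$$

Thus a minimizer exists, and $|\theta_j-\hat\theta_j|\le\delta_j\pi_j$. Ties are broken by any Borel rule. The closed loop is then well defined, period by period.

With $K^*=K(\theta^*)$ and $V^*=V(\theta^*)$, define the regret

$$\mathrm{Reg}(t)=\int_0^t|u+K^*x|^2ds .$$

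Itô's formula relates it to the cost:

$$\int_0^t(|x|^2+|u|^2)\,ds-tJ(\theta^*)=\mathrm{Reg}(t)-\big[x^TV^*x\big]_0^t+2\int_0^tx^TV^*dw.\tag{II.5}$$

The scheme is *consistent* if $\theta_j\to\theta^*$, and *optimal* if its average cost tends to $J(\theta^*)$. Let

$$\Omega_{\mathcal S}=\{\theta_j\text{ converges to a point of }\mathcal S\}.$$

Throughout, "a.s." means with probability one for Lebesgue-almost every $\theta^*$. Positive constants $c,C$ may change from line to line. In pathwise estimates they may depend on the path, but not on time.

## III. MAXIMUM LIKELIHOOD ESTIMATION IN CLOSED LOOP

Give $\theta^*$ the Gaussian prior with density proportional to $e^{L_0}$, independently of $w$. By Fubini's theorem, an event of full probability in this model holds a.s. in the sense above. Let

$$\mathcal F_j=\sigma(x(t):t\le jh),\qquad \mathcal H_j=\sigma(\theta^*,w(t):t\le jh).$$

Write $M_j=M(K_j)$, $F_j=\theta^*M_j$ and $H_j=M_j^TP_jM_j$. With integrals over period $j$, put

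$$S_j=\int xx^Tdt,\qquad N_j=\int dw\,x^T.$$

The matrix $S_j$ is invertible by Lemma 3.2 below. Since $G_{j+1}=G_j+M_jS_jM_j^T$, the least squares recursions are

$$P_{j+1}=P_j-P_jM_j(S_j^{-1}+H_j)^{-1}M_j^TP_j,\tag{III.1}$$

$$D_j:=\hat\theta_{j+1}-\hat\theta_j=\Xi_jM_j^TP_j,\qquad 
\Xi_j=\big(N_j+(\theta^*-\hat\theta_j)M_jS_j\big)(I+H_jS_j)^{-1}.\tag{III.2}$$

The first two lemmas hold for arbitrary $\mathcal F_j$-measurable gains $K_j$. The first is standard [5].

**Lemma 3.1.** The limits $\hat\theta_\infty$ and $P_\infty$ exist a.s. For $j\le\infty$, given $\mathcal F_j$, the rows of $\theta^*-\hat\theta_j$ are independent $N(0,P_j)$. Moreover,

$$\mathbb E[D_j|\mathcal F_j]=0,\qquad 
\mathbb E[|D_j|^2|\mathcal F_j]=n\,\mathbb E[\pi_j-\pi_{j+1}|\mathcal F_j],\tag{III.3}$$

and $|\hat\theta_j-\theta^*|^2=O(\pi_j\log j)$ a.s.

*Proof:* By Girsanov's theorem, applied period by period, the posterior density is proportional to $e^{L_j}$. So $\hat\theta_j=\mathbb E[\theta^*|\mathcal F_j]$ is an $L^2$-bounded martingale, which gives (III.3) and convergence. The matrices $P_j$ decrease, and conditional characteristic functions pass to the limit. The last bound follows from Gaussian tails and the Borel–Cantelli lemma. ∎

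For the scheme (II.3), it follows that $\theta_j\to\theta_\infty=\hat\theta_\infty$. The rows of $\theta^*-\theta_\infty$ lie in the range of $P_\infty$, so $P_\infty=0$ implies consistency. Also, the rows of $\nabla L_j(\theta^*)$ are conditionally $N(0,G_j)$. Hence

$$\mathbb P(\theta^*\text{ is feasible at time }jh\mid\mathcal F_j)\le\delta_j\|G_j\|^{-1/2}\longrightarrow0 .$$

**Lemma 3.2.** For each $R$ there are i.i.d. variables $\sigma_j>0$, with $\sigma_j$ determined by the noise increments in period $j$, such that $S_j\succeq\sigma_jI$ whenever $|F_j|\le R$.

Choose $\epsilon_R>0$ so that $\iota_j=1\{\sigma_j\ge\epsilon_R\}$ has mean at least $1/2$. Then, for a deterministic $c_R>0$,

$$\pi_j-\pi_{j+1}\ge c_R\,\iota_j|P_jM_j|^2\qquad\text{whenever }|F_j|+|K_j|\le R.\tag{III.4}$$

The sum of $|P_jM_j|^2$ over these $j$ is a.s. finite.

*Proof:* If $F_j=F$, then $x(jh+s)=e^{Fs}x_j+\xi^F(s)$. Here $\xi^F$ is the Brownian increment plus a $C^1$ function, and it depends continuously on $F$.

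For a unit vector $v$, the function $v^Te^{Fs}x_j$ solves the scalar linear differential equation whose characteristic polynomial is that of $F$. The solutions form an $n$-dimensional subspace of $L^2[0,h]$, which depends continuously on $F$. Almost surely, for all $(F,v)$, the function $v^T\xi^F$ lies outside this subspace, since its quadratic variation is $h$. Let $\sigma_j$ be the minimum of the squared distance over the compact set $|F|\le R$, $|v|=1$.

Now (III.4) follows from (III.1). Since $\iota_j$ is independent of $\mathcal H_j$, summing (III.4) and taking expectations proves the last claim. ∎

**Lemma 3.3.** Let $\chi_j$ be the supremum of $|x|^2$ over period $j$. The following hold a.s. on $\Omega_{\mathcal S}$.

(i) $H_j\to0$, $(\theta^*-\hat\theta_j)M_j\to0$, and $F_j$ tends to a Hurwitz matrix.

(ii) $\chi_j=O(\log j)$. For each $\epsilon>0$ there are $R,C$ such that

$$\sum_{l=i}^j\big(\chi_l1\{\chi_l>R\}-\epsilon\big)\le C\log j\qquad(0\le i\le j,\ j\ge2).\tag{III.5}$$

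(iii) $\sum_{l<j}\chi_l=O(j)$, and $\sum_{l<j}S_l\succeq cjI$ for large $j$.

*Proof:* Lemma 3.2 gives $P_jM_j\to0$. Hence $(\theta^*-\theta_\infty)M(K(\theta_\infty))=0$, which proves (i).

Let $\omega_l=1+\sup_{0\le s\le h}|w(lh+s)-w(lh)|^2$. By (i), the closed loop is exponentially stable. Variation of constants and integration by parts give $C_1$ and $r<1$ such that

$$\chi_j\le C_1\sum_{l\le j}(1-r)r^{j-l}\omega_l .$$

The $\omega_l$ are i.i.d., and $\mathbb Ee^{s\omega_0}<\infty$ for some $s>0$. So $\max_{l\le j}\omega_l=O(\log j)$, and $\chi_j=O(\log j)$.

For $\psi(y)=(y-R)^+$, Jensen's inequality gives

$$\sum_{l=i}^j\psi(\chi_l/C_1)\le\sum_{l=i}^j\psi(\omega_l)+O(\log j).$$

Given $\epsilon>0$, take $R$ so large that $\mathbb Ee^{s(\psi(\omega_0)-\epsilon)}\le1$. Then $\sum_{l=i}^j(\psi(\omega_l)-\epsilon)$ exceeds $3s^{-1}\log j$ with probability at most $j^{-3}$. The Borel–Cantelli lemma and the inequality $y1\{y>2R\}\le2\psi(y)$ yield (III.5), after rescaling $\epsilon$ and $R$.

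Finally, (iii) follows from (III.5) and the strong law for $\sigma_j$. ∎

On $\Omega_{\mathcal S}$, the last two terms of (II.5) are therefore $O(t^{1/2+\epsilon})$ for every $\epsilon>0$. In particular, consistency implies optimality.

**Remark (a safeguard).** Fix finitely many gains $K^{(i)}$ such that the columns of the matrices $M(K^{(i)})$ span $\mathbb R^{n+m}$. Whenever $J(\theta_j)$ exceeds the number of previous interventions, intervene by using the next of these gains, in cyclic order, for one period.

Infinitely many interventions would give $P_\infty=0$ by Lemma 3.2. Then $J(\theta_j)\to J(\theta^*)$, a contradiction. So there are finitely many, $J(\theta_j)$ is bounded, and $\Omega_{\mathcal S}$ holds a.s. The proofs of Lemma 3.3 and of Theorems 5.1 and 5.4 use $K_j=K(\theta_j)$ only for large $j$, so they apply to the safeguarded scheme.

## IV. GEOMETRIC PROPERTIES

In this section $V,K$ and $V',K'$ belong to two models $\theta,\theta'\in\mathcal S$. We write $\Delta=\theta'-\theta=[\Delta_A,\Delta_B]$, $M=M(K)$ and $F=\theta M$.

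Perturbations with $\Delta M=0$ are invisible under the gain $K$. That they cannot increase $J$ is the observation behind cost biasing [2, 13], and they also underlie the lower bound of [14]. We need a quantitative form of this fact.

**Lemma 4.1.** For each compact $\mathcal C\subset\mathcal S$ there are $r_0,c,C>0$ such that, for $\theta\in\mathcal C$ and $|\Delta|\le r_0$,

$$J(\theta+\Delta)\le J(\theta)+C|\Delta M|-c|\Delta|^2.\tag{IV.1}$$

*Proof:* Subtracting the two Riccati equations gives

$$F^T(V'-V)+(V'-V)F=(K'-K)^T(K'-K)-V'\Delta M-(V'\Delta M)^T.\tag{IV.2}$$

Let $\Sigma\succ0$ solve $F\Sigma+\Sigma F^T+I=0$. Multiplying by $\Sigma$ and taking traces,

$$J(\theta')-J(\theta)=2\operatorname{tr}(\Sigma V'\Delta M)-|(K'-K)\Sigma^{1/2}|^2.\tag{IV.3}$$

Choose $r_0$ so that $\theta'$ stays in a compact subset of $\mathcal S$. By (IV.2), $|V'-V|\le C(|\Delta M|+|K'-K|)$. Since $B=V^{-1}K^T$, the same bound holds for $|\Delta_B|$. Since $\Delta_A=\Delta M+\Delta_BK$, it holds for $|\Delta|$. Substitution in (IV.3) proves (IV.1). ∎

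Differentiating (IV.2) and (IV.3) also gives, locally uniformly on $\mathcal S$,

$$\nabla J(\theta)=2V\Sigma M^T,\qquad dK(\theta)[\Delta]^T=V\Delta_B+O(|\Delta M|).\tag{IV.4}$$

**Theorem 4.2.** Let $W\succ0$, and let $\theta\in\mathcal C$ minimize $J$ over the stabilizable points of $\{\hat\theta+YW:|Y|\le1\}$. Then

$$|WM(K(\theta))|\ge c\min(\|W\|,\|W\|^2),$$

where $c>0$ depends only on $\mathcal C$.

*Proof:* Let $z$ be a unit eigenvector of $W$ for the eigenvalue $r=\|W\|$, and let $\xi\in\mathbb R^n$ be a unit vector. Put $s=\min(1,r_0/(2r))$ and

$$\Delta_\pm=s(\hat\theta\pm\xi z^TW-\theta).$$

Both points $\theta+\Delta_\pm$ lie in the ellipsoid, by convexity. Also $|\Delta_\pm|\le2sr\le r_0$ and $|\Delta_\pm M|\le2s|WM|$. Since $|\Delta_+-\Delta_-|=2sr$, one of the two perturbations has norm at least $sr$. For that one, minimality and (IV.1) give $0\le2Cs|WM|-cs^2r^2$. ∎

The true parameter plays no part in this theorem. Applied to (II.4), it shows that on $\Omega_{\mathcal S}$, for large $j$,

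$$|P_jM_j|\ge c\,\delta_j\pi_j^2.\tag{IV.5}$$

## V. CONSISTENCY OF THE ADAPTIVE SCHEME

We first use the excitation (IV.5) directly.

**Theorem 5.1.** Let $n,m$ be arbitrary and $\sum\delta_j^2=\infty$. Then, a.s. on $\Omega_{\mathcal S}$, the scheme is consistent and optimal, and

$$\pi_j=O\Big(\big(\textstyle\sum_{i<j}\delta_i^2\big)^{-1/3}\Big).$$

*Proof:* Take an integer $R\ge\sup_j(|F_j|+|K_j|)$. By convexity, (III.4) and (IV.5),

$$\pi_{j+1}^{-3}-\pi_j^{-3}\ge3\pi_j^{-4}(\pi_j-\pi_{j+1})\ge c\,\iota_j\delta_j^2 .$$

Kolmogorov's strong law gives $\sum_{i<j}\iota_i\delta_i^2\sim\mathbb E[\iota_0]\sum_{i<j}\delta_i^2$. ∎

The same argument identifies two changes of the constraint which give nearly square-root regret.

**Corollary 5.2.** Let $n,m$ be arbitrary. Replace the constraint in (II.3) by either

$$|\nabla L_j(\theta)|\le(j+1)^{1/4}\qquad\text{or}\qquad L_j(\hat\theta_j)-L_j(\theta)\le\ell,$$

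where $\ell>0$ is any constant. Then $\mathrm{Reg}(t)\le t^{1/2+o(1)}$, a.s. on the event that the $\theta_j$ remain in a compact subset of $\mathcal S$.

*Proof:* In the first case, Theorem 4.2 gives

$$\pi_{j+1}^{-3}-\pi_j^{-3}\ge c\,\iota_j\min(j^{1/2},\pi_j^{-2}).$$

The minimum is bounded below, so $\pi_j^{-2}\ge cj^{2/3}$. It therefore equals $j^{1/2}$ eventually, and $\pi_j=O(j^{-1/2})$.

In the second case $W=(2\ell P_j)^{1/2}$, so $\operatorname{tr}H_j\ge c\pi_j^2$. Lemma 3.2 gives $H_j\to0$, hence $\pi_j\to0$.

In both cases $\theta_j\to\theta^*$, so the proof of Lemma 3.3 applies. In the second case, summing

$$\log\det G_{j+1}-\log\det G_j=\log\det(I+S_jH_j)\ge c\,\iota_j\pi_j^2$$

now gives $j\pi_j^2=O(\log j)$. Thus $|\theta_j-\theta^*|^2\le j^{-1/2+o(1)}$ in both cases, by Lemma 3.1. Finally,

$$\mathrm{Reg}(jh)\le C\sum_{i<j}|\theta_i-\theta^*|^2\chi_i.\qquad∎\tag{V.1}$$

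We return to (II.3) and take $m=1$ for the rest of the paper. Put $k_j=K_j^T$, and define $X_j$, $\bar k_j$, $\lambda_j$ by

$$G_j=\begin{bmatrix}X_j&-X_j\bar k_j\\-\bar k_j^TX_j&\lambda_j+\bar k_j^TX_j\bar k_j\end{bmatrix}.$$

Thus $X_j=X_0+\sum_{i<j}S_i$ and $X_j\bar k_j=X_0\bar k_0+\sum_{i<j}S_ik_i$. The vector $\bar k_j$ is a weighted average of past gains, and $\lambda_j$ is the information about $B^*$. With

$$p_j=1/\lambda_j,\qquad e_j=k_j-\bar k_j,\qquad v_j=\begin{bmatrix}\bar k_j\\1\end{bmatrix},$$

block inversion gives

$$P_j=\begin{bmatrix}X_j^{-1}&0\\0&0\end{bmatrix}+p_jv_jv_j^T,\qquad 
P_jM_j=\begin{bmatrix}X_j^{-1}\\0\end{bmatrix}-p_jv_je_j^T,\tag{V.2}$$

$$\bar k_{j+1}-\bar k_j=X_{j+1}^{-1}S_je_j,\qquad 
\lambda_{j+1}-\lambda_j=e_j^T(S_j^{-1}+X_j^{-1})^{-1}e_j.\tag{V.3}$$

On $\Omega_{\mathcal S}$, Lemma 3.3 and the convergence of $k_j$ imply, for large $j$,

$$cjI\preceq X_j\preceq CjI,\qquad e_j\to0,\qquad\lambda_j=o(j),\qquad\pi_j\asymp p_j.\tag{V.4}$$

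The next lemma expresses the amplification. Its conclusion involves the first power of the tolerance, rather than its square.

**Lemma 5.3.** Let $T\to\infty$ through a deterministic set of integers. Let $b_T>0$ be deterministic, with $T\delta_{2T}b_T^2\to\infty$. There are variables $Q_T\ge0$ and a deterministic $C_0$ with $\mathbb E[Q_T^2|\mathcal F_T]\le C_0\pi_T$, such that a.s. on $\Omega_{\mathcal S}$,

$$T\delta_{2T}b_T^3\le C\Big(Q_T+Q_T^2+\sqrt{\lambda_{2T}/T}\Big)\tag{V.5}$$

for all large $T$ for which $p_{2T}\ge b_T$.

*Proof:* All indices and sums below run over $T\le j<2T$.

*Step 1: good periods.* Call period $j$ *regular* if $|x_j|+|F_j|\le R$. Call it *good* if, in addition,

$$|N_je_j|\ge\epsilon|e_j|,\qquad |N_j|+|S_j|\le1/\epsilon .$$

On a regular period, $N_j$ and $S_j$ have bounded fourth moments given $\mathcal H_j$. By Lemma 3.2,

$$\mathbb E[|N_je_j|^2|\mathcal H_j]=n\,\mathbb E[e_j^TS_je_j|\mathcal H_j]\ge c|e_j|^2 .$$

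The Paley–Zygmund and Markov inequalities give a deterministic $\epsilon=\epsilon(R)$ such that a regular period is good with conditional probability at least $\epsilon$. By Lemma 3.3, for some integer $R$, at least $T/2$ periods are regular for all large $T$. Azuma's inequality and the Borel–Cantelli lemma show that eventually at least $\epsilon T/4$ are good.

*Step 2: the motion of the least squares gain.* Put

$$y_j=K(\hat\theta_j)^T-\bar k_j,\qquad \rho=\delta_{2T}b_T.$$

Then $y_j\to0$ and $|y_j-e_j|\le C\delta_jp_j$. If $p_{2T}\ge b_T$, the right side of (IV.5) is at least $c\delta_{2T}b_T^2$, which is much larger than $1/T$. Comparison with (V.2) gives, uniformly in $j$,

$$T^{-1}=o(p_j|e_j|),\qquad |P_jM_j|\le Cp_j|e_j|,\qquad \rho+|y_j|\le C|e_j|.\tag{V.6}$$

Taylor's formula gives

$$y_{j+1}-y_j=dK(\hat\theta_j)[D_j]^T+O(|D_j|^2)-(\bar k_{j+1}-\bar k_j).\tag{V.7}$$

The last column of $D_j$ is $-p_j\Xi_je_j$, and

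$$D_jM(K(\hat\theta_j))=\Xi_j(X_j^{-1}+p_je_jy_j^T).$$

On good periods $\Xi_j=N_j+o(1)$, by Lemma 3.3(i). By (IV.4), (V.3) and (V.6), on these periods

$$y_{j+1}-y_j=-p_jV(\hat\theta_j)N_je_j+o(p_j|e_j|),\qquad\text{so}\qquad |y_{j+1}-y_j|\asymp p_j|e_j|.\tag{V.8}$$

*Step 3: a convex test function.* Let

$$f(y)=\sum_{i=1}^n\int_0^{y^{(i)}}\arctan(s/\rho)\,ds .$$

Then $|\nabla f|\le2\sqrt n$ and $\nabla^2f(y)\succeq\rho(\rho^2+|y|^2)^{-1}I$. The remainders

$$f(y_{j+1})-f(y_j)-\nabla f(y_j)^T(y_{j+1}-y_j)$$

are nonnegative. On good periods they are at least $c\rho p_j^2$, by (V.6) and (V.8). Summing,

$$cT\delta_{2T}b_T^3\le2\sqrt n\,\Big|\sum(y_{j+1}-y_j)\Big|+\Big|\sum\nabla f(y_j)^T(y_{j+1}-y_j)\Big|.\tag{V.9}$$

Define the linear maps

$$\mathcal L_j[\Delta]=\frac{dK(\hat\theta_j)[\Delta]^T}{1+\|dK(\hat\theta_T)\|},$$

replacing $\mathcal L_j$ by zero if it is undefined or has norm above one. On $\Omega_{\mathcal S}$, no replacement occurs for large $T$. Set

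$$Q_T^2=\Big|\sum\mathcal L_j[D_j]\Big|^2+\Big|\sum\nabla f(y_j)^T\mathcal L_j[D_j]\Big|^2+\sum|D_j|^2 .$$

The coefficients are bounded and $\mathcal F_j$-measurable, so (III.3) gives the required moment bound.

Finally, $S_j\preceq X_j$ eventually. Hence (V.3) and the Cauchy–Schwarz inequality give

$$\sum|\bar k_{j+1}-\bar k_j|\le\frac CT\Big(\sum\operatorname{tr}S_j\Big)^{1/2}\Big(\sum e_j^TS_je_j\Big)^{1/2}\le C\sqrt{\lambda_{2T}/T}.$$

Substituting (V.7) in (V.9) proves (V.5). ∎

**Theorem 5.4.** Let $m=1$, with $n$ arbitrary. The following hold a.s. on $\Omega_{\mathcal S}$.

(i) If $\sup_jj\delta_j=\infty$, the scheme is consistent and optimal.

(ii) If $\delta_j\asymp j^{-\alpha}$ with $0<\alpha<1$, then

$$\lambda_j\ge j^{2(1-\alpha)/5-o(1)},\qquad|\theta_j-\theta^*|\le j^{-(1-\alpha)/5+o(1)},\qquad \mathrm{Reg}(t)\le t^{(3+2\alpha)/5+o(1)}.$$

*Proof:* (i) By monotonicity, $T\delta_{2T}\to\infty$ along some sequence. Apply Lemma 5.3 with $b_T=b$, a positive rational. By Fatou's lemma, $\liminf Q_T<\infty$ a.s. On $\Omega_{\mathcal S}\cap\{p_\infty\ge b\}$ this contradicts (V.5). So $p_\infty=0$, and $P_\infty=0$ by (V.4).

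(ii) Put

$$a_0=\frac{2(1-\alpha)}5,\qquad a_*=\liminf_{j\to\infty}\frac{\log\lambda_j}{\log j}\ge0.\tag{V.10}$$

Since $\lambda_j$ is nondecreasing, the lower limit is unchanged along $T=2^l$. Suppose $a_*<a_0$. For rational $a\in(a_*,a_0)$, Lemma 5.3 applies with $b_T=T^{-a}$, because $1-\alpha-2a>0$.

By Markov's inequality and the Borel–Cantelli lemma, eventually $Q_T^2\le l^2\pi_T\le T^{-a_*+o(1)}$. Also $\lambda_{2T}\le T^a$ infinitely often. Thus (V.5) gives

$$1-\alpha-3a\le\max\{-a_*/2,\ (a-1)/2\}.$$

Let $a\downarrow a_*$. Since $a_*<1/2$, we obtain $1-\alpha\le5a_*/2$, a contradiction. The other two bounds follow from Lemma 3.1 and (V.1). ∎

## VI. THE SCALAR PLANT

Let $n=m=1$, and regard $\theta=(A,B)^T$ as a column. Then

$$V(\theta)=\frac1{|\theta|-A},\qquad A-BK(\theta)=-|\theta| .$$

Multiplying (II.2) by $B$ gives

$$q(K(\theta))^T\theta=0,\qquad q(k)=(2k,\ 1-k^2)^T.\tag{VI.1}$$

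Write $k^*=K(\theta^*)$. We first show that no safeguard is needed.

**Lemma 6.1.** For $n=m=1$, the event $\Omega_{\mathcal S}$ holds a.s.

*Proof:* We may assume $B^*\ne0$. Off $\Omega_{\mathcal S}$, the limit is $\theta_\infty=(A,0)^T$ with $A\ge0$. The vector $\theta^*-\theta_\infty$ lies in the range of $P_\infty$, and $P_\infty G_jP_\infty\preceq P_\infty$. So, with $k(t)$ the applied gain,

$$g=(A^*-A-B^*k)\,x\in L^2(0,\infty),\qquad dx=(Ax+g)\,dt+dw .$$

Write $\theta_j=(A_j,B_j)^T$.

Suppose $A>0$. Then $B_jk_j=A_j+|\theta_j|\to2A$, so $|k_j|\to\infty$ and $x\in L^2$. The derivative of $x-w$ is then also in $L^2$. It follows that $\min_y\int_i^{i+1}(w-y)^2dt\to0$. This has probability zero, since these variables are positive and i.i.d.

Suppose $A=0$. Then $x(t)=w(t)+o(\sqrt t)$. By the law of the iterated logarithm, there are infinitely many $j$ such that $x_j^2\ge2jh$ and $|x|\ge1$ throughout period $j$. In particular, $X_j\to\infty$. Since $g\in L^2$, we have $k_j\to A^*/B^*$ along these $j$. By the Cauchy–Schwarz inequality, $\bar k_j\to A^*/B^*$ as well. So $e_j\to0$ along these $j$.

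The first coordinate of the constraint in (II.3) gives

$$\tfrac12(x_j^2-x_0^2-jh)=\int_0^{jh}x\,dx\le C+X_j(A_j-B_j\bar k_j)=C+X_j(-|\theta_j|+B_je_j).$$

Along these $j$, the left side tends to infinity and the right side is eventually at most $C$. This is a contradiction. ∎

To bound the information from above, we treat two cases together. Each has a reference gain $\kappa_j$, deterministic sequences $d_j,\rho_j$, an event $\Omega'$ and an exponent $\beta$.

*Case (a):* $\sup_j j\delta_j<\infty$. Set

$$\kappa_j=k_j,\quad d_j=\delta_j,\quad\rho_j=0,\quad\Omega'=\{p_j\to0\},\quad\beta=0 .$$

*Case (b):* $\delta_j\asymp j^{-\alpha}$ with $0<\alpha<1$, and $a\in(0,1/2)$ is fixed. Set

$$\kappa_j=K(\hat\theta_j),\quad d_j=0,\quad\rho_j=j^{1-\alpha-a},\quad\Omega'=\{p_j=o(j^{-a})\},\quad\beta=(2-\alpha-3a)^+ .$$

Quantities which are undefined for small $j$ are set to zero. In both cases, on $\Omega'$, we have $\theta_j\to\theta^*$ and

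$$|k_j-\kappa_j|\le o(1)\,\rho_j/j.\tag{VI.2}$$

By (IV.4), $\nabla J(\theta_j)$ is a positive multiple of $M_j$. The first-order condition on the ellipsoid (II.4) is therefore $\theta_j=\hat\theta_j-\delta_jP_j^2M_j/|P_jM_j|$. By (VI.1), in both cases, $\kappa_j$ is a zero of

$$\Psi_j(k)=q(k)^T\Big(\hat\theta_j-d_jP_j\frac{P_jM(k)}{|P_jM(k)|}\Big).$$

The response of this zero to new data is measured by

$$Z_j(k)=q(k)^T\operatorname{adj}(G_j)M(k)=2k\lambda_j-X_j(1+2k\bar k_j-k^2)(k-\bar k_j),$$

where $\operatorname{adj}(G_j)=X_j\lambda_jP_j$ is the adjugate. Put

$$z_j=Z_j(\kappa_j),\qquad U_j=(z_j^2+\rho_j^2)^{1/2}.$$

The formula for $Z_j$ and (VI.2) give, on $\Omega'$ and for large $j$,

$$|e_j|\le C(U_j+\lambda_j)/j.\tag{VI.3}$$

**Lemma 6.2.** Almost surely on $\Omega'$, for large $j$,

$$z_{j+1}=z_j-\tilde p_j\Xi_j(z_j+\eta_j)+\mathcal E_j+r_j.\tag{VI.4}$$

Here $\tilde p_j$ and $\eta_j$ are $\mathcal F_j$-measurable, $\tilde p_j/p_j$ has a positive limit, and

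$$|\eta_j|\le\rho_j,\qquad |r_j|\le j(d_j-d_{j+1}),\qquad 
|\mathcal E_j|\le o(1)\,(p_j^2+j^{-1})(1+\Xi_j^2+S_j)\,U_j .$$

*Proof:* Define $\eta_j$ by $z_j+\eta_j=q(\kappa_j)^T\operatorname{adj}(G_j)M_j$. Its bound follows from (VI.2) and $\|G_j\|=O(j)$.

By (III.1), $P_{j+1}M_j$ is a positive multiple of $P_jM_j$. So in case (a) the unit vectors in $\Psi_j(\kappa_j)$ and $\Psi_{j+1}(\kappa_j)$ coincide. Using (III.1), (III.2) and $d_j=O(1/j)$, we get in both cases

$$\Psi_{j+1}(\kappa_j)=\frac{z_j+\eta_j}{X_j\lambda_j}\big(\Xi_j+O(S_j/j)\big)+O\big((d_j-d_{j+1})p_j\big).\tag{VI.5}$$

This is $O(\mu_j)$, where $\mu_j=|D_j|+(1+S_j)/j\to0$.

For $k$ near $k^*$ we have $|P_{j+1}M(k)|\ge1/\|G_{j+1}\|\ge c/j$. Hence

$$\Psi_{j+1}'(k)=q'(k)^T\hat\theta_{j+1}+O(jd_jp_j^2)=q'(k)^T\hat\theta_{j+1}+O(p_j^2).$$

Also $q'(k^*)^T\theta^*=-2|\theta^*|\ne0$. Since $\Psi_{j+1}(\kappa_{j+1})=0$, the mean value theorem first gives $\kappa_{j+1}-\kappa_j=O(\mu_j)$, and then

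$$\kappa_{j+1}-\kappa_j=-\frac{\Psi_{j+1}(\kappa_j)}{q'(\kappa_j)^T\hat\theta_j}\big(1+O(\mu_j+p_j^2)\big).\tag{VI.6}$$

The adjugate of a $2\times2$ matrix is linear in that matrix. Therefore

$$Z_{j+1}(\kappa_j)=z_j+O(S_j|k_j-\kappa_j|).$$

Between $\kappa_j$ and $\kappa_{j+1}$ we have $Z_{j+1}'=Z_j'(\kappa_j)+O(j\mu_j)$, and $Z_j'(\kappa_j)/X_j\to-(1+k^{*2})$. Set

$$\tilde p_j=\frac{Z_j'(\kappa_j)}{X_j\lambda_j\,q'(\kappa_j)^T\hat\theta_j},\qquad\text{so that}\qquad\frac{\tilde p_j}{p_j}\to\frac{1+k^{*2}}{2|\theta^*|}.$$

Combining these facts with (VI.5) and (VI.6) gives (VI.4), with $r_j=O(jp_j(d_j-d_{j+1}))$ and

$$|\mathcal E_j|\le CU_jp_j\big(|\Xi_j|(\mu_j+p_j^2)+S_j/j\big)+CS_j|k_j-\kappa_j| .$$

This has the stated form, by (VI.2), the limits $p_j,e_j,S_j/\sqrt j\to0$, and the inequalities

$$p_j|\Xi_j||D_j|\le Cp_j\Xi_j^2(j^{-1}+p_j|e_j|),\qquad 
p_j|\Xi_j|\frac{1+S_j}{j}\le\frac{1+S_j}{\sqrt j}\,(p_j^2\Xi_j^2+j^{-1}).\qquad∎$$

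The noise in (VI.4) is essentially multiplicative. A concave power of $U_j$ is therefore nearly a supermartingale.

**Lemma 6.3.** Almost surely on $\Omega'$,

$$U_j^2+\sum_{i\le j}p_i^2U_i^2\le j^{2\beta+o(1)}.$$

*Proof:* *Step 1: an elementary inequality.* Fix $\gamma\in(0,1)$, and let $\varphi(z)=(z^2+\rho^2)^{\gamma/2}$. There are $c_0,C_0>0$, depending only on $\gamma$, such that

$$\begin{aligned}\varphi(z-\xi(z+\eta)+\mathcal E)\le{}&\varphi(z)\big[1-c_0\xi^2+C_0\min(\xi^2,\xi^4)+C_0\nu\big]\\&-\xi\varphi'(z)(z+\eta)+C_0\xi^2\rho^\gamma\end{aligned}\tag{VI.7}$$

whenever $|\eta|\le\rho$, $\nu\ge0$ and $|\mathcal E|\le\nu(z^2+\rho^2)^{1/2}$. If $z=\rho=0$, both sides are read as zero.

To see this, normalize $z^2+\rho^2=1$. Then

$$\tfrac12\varphi''(z)(z+\eta)^2=-\tfrac12\gamma(1-\gamma)+O(\rho).$$

So Taylor's formula proves (VI.7) when $|\xi|$ and $\nu$ are both below a small constant. Otherwise the left side is at most $1+2|\xi|+\nu$, and a large $C_0$ suffices.

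*Step 2: conditional expectations.* Given $\mathcal F_j$, the number $F_j$ is Gaussian with mean $\hat\theta_j^TM_j$ and variance $H_j$, and is independent of the noise in period $j$. While this mean and variance are bounded, (III.1)–(III.3) and Lemma 3.2 give

$$\mathbb E[\Xi_j|\mathcal F_j]=0,\qquad \mathbb E[\Xi_j^2|\mathcal F_j]=\mathbb E\Big[\frac{S_j}{1+H_jS_j}\Big|\mathcal F_j\Big]\ge c .$$

The explicit solution over one period, together with $|\Xi_j|\le|N_j|+|F_j-\hat\theta_j^TM_j|S_j$, gives

$$\mathbb E[\Xi_j^2+S_j|\mathcal F_j]\le C(1+x_j^2),\qquad\mathbb E[\Xi_j^4|\mathcal F_j]\le C(1+x_j^2)^4 .$$

For $0<\epsilon<1$, take

$$\xi=\tilde p_j\Xi_j,\qquad \nu=\nu_j=\epsilon(p_j^2+j^{-1})(1+\Xi_j^2+S_j).$$

The bracket in (VI.7) has conditional expectation at most

$$1-3c_1p_j^2+C_1\min\{p_j^2(1+x_j^2),\,p_j^4(1+x_j^2)^4\}+C_1\epsilon(p_j^2+j^{-1})(1+x_j^2),$$

with $c_1,C_1$ independent of $\epsilon$. Choose $R\ge1$ so that (III.5) holds with $c_1/(4C_1)$ in place of $\epsilon$. If $\epsilon$ and $p_j$ are small enough, the last display is at most $1-c_1p_j^2+\ell_j$, where

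$$\ell_j=p_j^2\big(4C_1x_j^21\{x_j^2>R\}-c_1\big)+C_1\epsilon(1+x_j^2)/j .$$

*Step 3: localization.* The event $\Omega'$ is covered, up to a null set, by countably many events on which the constants above, an index $j_0$, and a bound on $U_{j_0}$ are deterministic. On each of them we may require the following for all $j\ge j_0$:

- the bounds used in Step 2;
- relation (VI.4), with the stated bounds on $\eta_j,r_j$ and with $|\mathcal E_j|\le\nu_jU_j$;
- $x_j^2\le\log^2j$ and, in case (b), $p_j\le j^{-a}$.

Fix one such event. Let $\tau$ be the first $j\ge j_0$ at which a failure of these requirements is visible in $\mathcal F_j$. It is a stopping time, and it is infinite on the chosen event. Define

$$\Lambda_{j_0}=0,\qquad\Lambda_{j+1}=(\Lambda_j+\ell_j)^+,\qquad\mathcal W_j=U_j^\gamma e^{-\Lambda_j}1\{\tau>j\}.$$

By concavity, adding $r_j$ and replacing $\rho_j$ by $\rho_{j+1}$ increase $\varphi$ by at most $|r_j|^\gamma+(\rho_{j+1}^\gamma-\rho_j^\gamma)^+$. The right side of (VI.7) is nonnegative, and $\Lambda_{j+1}$ is $\mathcal F_j$-measurable. Hence

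$$\mathbb E[\mathcal W_{j+1}|\mathcal F_j]\le e^{-c_1p_j^2}\mathcal W_j+s_j,\tag{VI.8}$$

with the deterministic terms

$$s_j=\begin{cases}\big(j(d_j-d_{j+1})\big)^\gamma&\text{in case (a)},\\[2pt] Cj^{-2a}\rho_j^\gamma\log^2j+(\rho_{j+1}^\gamma-\rho_j^\gamma)^+&\text{in case (b)}.\end{cases}$$

*Step 4: growth.* In case (a), $\sum_{j\le T}j(d_j-d_{j+1})=O(\log T)$. Using Hölder's inequality in case (a) and direct summation in case (b),

$$\Gamma_T:=1+\sum_{j_0\le j\le T}s_j\le T^{\beta_\gamma+o(1)}.$$

Here $\beta_\gamma=1-\gamma$ in case (a), and $\beta_\gamma=(1-2a+\gamma(1-\alpha-a))^+$ in case (b). In both cases $\beta_\gamma\to\beta$ as $\gamma\to1$.

By (VI.8), the process

$$\mathcal W_j+\sum_{j_0\le i<j}(1-e^{-c_1p_i^2})\mathcal W_i+\sum_{j\le i\le T}s_i,\qquad j_0\le j\le T,$$

is a nonnegative supermartingale. For $T=2^l$, its maximum exceeds $l^2\Gamma_T$ with probability $O(l^{-2})$. Hence a.s.

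$$\mathcal W_j+\sum_{j_0\le i\le j}p_i^2\mathcal W_i\le j^{\beta_\gamma+o(1)}.$$

It remains to bound $\Lambda_{j+1}=\max_{j_0\le i\le j}(\ell_i+\dots+\ell_j)^+$. Since $p_j\downarrow0$, summation by parts and (III.5) bound the contribution of the first term of $\ell$ by $o(\log j)$, uniformly in $i$. By Lemma 3.3(iii), the second term contributes at most $C\epsilon\log j$, with $C$ independent of $\epsilon$. Thus

$$U_j^\gamma+\sum_{i\le j}p_i^2U_i^\gamma\le j^{\beta_\gamma+C\epsilon+o(1)}.$$

Use $U_i^2\le U_i^\gamma\max_{l\le j}U_l^{2-\gamma}$. Then let $\epsilon\to0$, and afterwards $\gamma\to1$, through rationals. ∎

**Theorem 6.4.** Let $n=m=1$. The following hold a.s. for the scheme (II.3).

(i) If $\sup_jj\delta_j=\infty$, the scheme is consistent and optimal.

(ii) If $\sup_jj\delta_j<\infty$, then $\lambda_\infty<\infty$, $K(\theta_\infty)\ne K(\theta^*)$, and $\liminf_t\mathrm{Reg}(t)/t>0$. In particular, the scheme is neither consistent nor optimal.

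(iii) If $\delta_j\asymp j^{-\alpha}$ with $0<\alpha<1$, then

$$\liminf_{j\to\infty}\frac{\log\lambda_j}{\log j}=\frac{2(1-\alpha)}5,\qquad 
\limsup_{t\to\infty}\frac{\log\mathrm{Reg}(t)}{\log t}=\frac{3+2\alpha}5 .$$

*Proof:* Part (i) follows from Lemma 6.1 and Theorem 5.4.

We next show that *$\Omega'$ is a null event whenever $\beta<1/2$.* On $\Omega'$, relations (V.3) and (VI.3) and Lemma 6.3 give, for some $\epsilon>0$,

$$\lambda_{j+1}-\lambda_j\le CS_j\big(j^{-1-\epsilon}+\lambda_j^2/j^2\big).\tag{VI.9}$$

Since $\lambda_j=o(j)$, this says that $\lambda_{j+1}\le\lambda_j(1+o(1)S_j/j)$ up to a summable term. As $\sum_{1\le i\le j}S_i/i=O(\log j)$, we get $\lambda_j=j^{o(1)}$. The right side of (VI.9) is then summable, which contradicts $p_j\to0$.

(ii) In case (a) we have $\beta=0$, so $p_\infty>0$ a.s. Put $k_\infty=K(\theta_\infty)$. Given $\mathcal F_\infty$, the variable $q(k_\infty)^T\theta^*$ is Gaussian. By (V.2) its variance is $p_\infty(1+k_\infty^2)^2>0$, so it is a.s. nonzero. By (VI.1), $k_\infty\ne k^*$. Linear regret follows from $X_j\ge cj$.

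(iii) With the notation (V.10), Theorem 5.4 gives $a_*\ge a_0$. Suppose $a_*>a_0$. For each rational $a$ with $a_0<a<\min(a_*,1/2)$, the path lies in the event $\Omega'$ of case (b), and $\beta<1$.

If $a_*>1/2$, a value of $a$ close to $1/2$ gives $\beta<1/2$. This has probability zero, so we may assume $a_*\le1/2$. By (V.3) and (VI.3),

$$p_j-p_{j+1}\le p_j^2e_j^2S_j\le C\,\frac{\log j}{j^2}\,(p_j^2U_j^2+1).$$

Sum over dyadic blocks from $T$ to infinity, using Lemma 6.3 and $p_\infty=0$. This gives

$$p_T\le T^{2\beta-2+o(1)}+T^{-1+o(1)},\qquad\text{so}\qquad a_*\ge\min(1,\ 6a+2\alpha-2).$$

Letting $a\uparrow a_*$ yields $5a_*\le2(1-\alpha)$, a contradiction. Thus $a_*=a_0$.

The regret upper bound is in Theorem 5.4. For the lower bound, note that

$$\mathrm{Reg}(Th)=(k^*,1)(G_T-G_0)(k^*,1)^T\ge X_T(k^*-\bar k_T)^2-C .$$

Given $\mathcal F_T$, the variable $q(\bar k_T)^T\theta^*$ is Gaussian with variance at least $p_T$. By the Borel–Cantelli lemma, for all large $T=2^l$,

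$$l^{-2}\sqrt{p_T}\le|q(\bar k_T)^T\theta^*|\le C|\bar k_T-k^*|,$$

where the second inequality uses (VI.1). Hence $\mathrm{Reg}(Th)\ge cTp_T/l^4-C$. Along a subsequence of these $T$ we have $p_T=T^{-a_0+o(1)}$, and $1-a_0=(3+2\alpha)/5$. ∎

## REFERENCES

[1] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," *Proc. 24th Conference on Learning Theory*, pp. 1–26, 2011.

[2] M. C. Campi and P. R. Kumar, "Adaptive linear quadratic Gaussian control: the cost-biased approach revisited," *SIAM J. Control Optim.*, 36, pp. 1890–1907, 1998.

[3] T. E. Duncan, L. Guo and B. Pasik-Duncan, "Adaptive continuous-time linear quadratic Gaussian control," *IEEE Trans. Automat. Control*, 44, pp. 1653–1662, 1999.

[4] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[5] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," *IEEE Trans. Automat. Control*, 35, pp. 416–424, 1990.

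[6] P. R. Kumar and A. Becker, "A new family of optimal adaptive controllers for Markov chains," *IEEE Trans. Automat. Control*, 27, pp. 137–146, 1982.

[7] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, 3, pp. 50–73, 1982.

[8] D. Levanony and P. E. Caines, "Stochastic Lagrangian adaptive LQG control," in *Stochastic Theory and Control*, Lecture Notes in Control and Information Sciences 280, Springer, pp. 283–300, 2002.

[9] D. Levanony and P. E. Caines, "Stochastic linear–quadratic adaptive control: A conceptual scheme," *Proc. 44th IEEE Conference on Decision and Control and European Control Conference*, 2005.

[10] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831, 2026.

[11] A. Mete, R. Singh and P. R. Kumar, "Augmented RBMLE-UCB approach for adaptive control of linear quadratic systems," arXiv:2201.10542, 2022.

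[12] J. W. Polderman, "A note on the structure of two subsets of the parameter space in adaptive control problems," *Systems & Control Letters*, 7, pp. 25–34, 1986.

[13] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems & Control Letters*, 8, pp. 87–91, 1986.

[14] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *Proc. 37th International Conference on Machine Learning*, 2020.
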